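# Complexity Penalised M-Regression: Exact Computation without Convexity

Claude

*Autonomous unpublished manuscript*

Keywords and Phrases: complexity penalised variational problems, Potts model, segmented regression, redescending M-estimators, dynamic programming, lower envelopes

Mathematical Subject Classification: 62G08, 62F35, 68Q25, 68U05, 90C26, 90C39

**Abstract**

We study the penalised segmentation of $n$ observations with a separate M-fit of $p\ge2$ parameters on each interval. The losses are nonnegative, continuous and piecewise polynomial, with bounded degree and a bounded number of pieces. They need not be convex. For $p=2$, which includes straight lines fitted with truncated squares or with Hampel's or Tukey's function, we find a global optimum in expected time $O(n^{2+\varepsilon})$ on a real random access machine, for every input. Direct dynamic programming takes time of order $n^4$. An exponent below 2 would give one for the detection of three collinear points. For every fixed $p$ we obtain $O(n^{p+\varepsilon})$ if the losses are piecewise affine, and $O(n^{p+1+\varepsilon})$ in general.

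## 1 Introduction

This paper concerns the exact computation of complexity penalised M-estimators whose local fits have several parameters and whose M-function is not convex. An example shows the difficulty.

Suppose that data $(t_i,y_i)$, $1\le i\le n$, follow a linear trend which breaks from time to time, and that they contain gross outliers. A natural estimate minimises

$$\gamma(|\mathcal P|-1)+\sum_{I\in\mathcal P}\sum_{i\in I}\min\{(y_i-a_I-b_It_i)^2,\,c^2\}\tag{1}$$

over all partitions $\mathcal P$ of $\{1,\dots,n\}$ into intervals and all coefficients $a_I,b_I$.

F. Friedrich et al. (2005) treat such functionals in two stages. First one determines the least loss $d_I^*$ on each interval $I$. Then a Bellman recursion finds the best partition in $O(n^2)$ steps. For least squares, cumulative moments give each $d_I^*$ in constant time. That paper admits arbitrary regressors and M-functions of Hampel type, but gives no running time for them. Its Remark 7 points out that even $\ell^1$-regression is much harder than least squares.

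For (1), the first stage dominates. The $2n$ lines $y_i-a-bt_i=\pm c$ cut the parameter plane into $O(n^2)$ regions, each with its own set of outliers. The standard exact method for a *single* fit visits all of them, cf. T.-Y. Liu and H. Jiang (2019). Doing so for every interval takes time of order $n^4$, and $n^{p+2}$ with $p$ regressors. For piecewise affine losses, a Viterbi recursion over the vertices of the regions takes time of order $n^{p+1}$. We know of no better published worst case bounds for nonconvex losses and $p\ge2$.

We show that (1) can be minimised exactly in expected time $O(n^{2+\varepsilon})$. Up to the factor $n^\varepsilon$, finding all breaks and all robust lines thus costs no more than the standard method needs for one robust line. The same bound holds for all nonnegative, continuous, piecewise polynomial losses of bounded complexity in two parameters. In any fixed dimension, we save two powers of $n$ over the two-stage method for piecewise affine losses, and one power in general, again up to $n^\varepsilon$.

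The algorithm never tabulates the $d_I^*$. It subdivides the parameter space recursively. As a region shrinks, more of the losses become polynomial on it. Candidate break points which are separated only by such losses can be compared through polynomials, and most of them can be discarded. In the plane, the losses and the candidates can be made to disappear at the same rate.

Earlier exact algorithms mainly concern least squares or a scalar parameter. M. Storath et al. (2019) treat least squares models of higher order in time $O(n^2)$. A. Weinmann et al. (2015) obtain $O(n^2)$ for constants fitted in $\ell^1$. The pruning rules of R. Killick et al. (2012) and R. Maidstone et al. (2017) are often very effective, but do not improve the worst case. The closest work is P. Fearnhead and G. Rigaill (2019). They show that resistance to arbitrarily large outliers requires a bounded loss, and they prove the bound $O(n^3)$ for truncated squares. Their algorithm is restricted to one parameter.

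Our tools come from computational geometry. The decisive one is the overlay theorem of P. K. Agarwal et al. (1996). It does not apply directly, since each of the functions we must compare has up to order $n^2$ pieces. Theorem 2 overcomes this for partial sums. The alternation of subdivision and simplification in its proof resembles T. M. Chan (2013). Other borrowed ideas are credited where they occur.

The paper is organised as follows. Section 2 states the problem and the main theorem. Section 3 reduces the Bellman recursion to a sign test, and Section 4 describes how candidates are discarded. Section 5 treats two parameters, and Section 6 any fixed number. Section 7 discusses consequences and limits.

## 2 Formulation of the Problem

Observation $i$ enters through a loss $\varrho_i(\theta)$, $\theta\in\mathbb R^p$. The dimension $p$ and an integer $s$ are fixed throughout.

**Hypothesis 1** *Each $\varrho_i:\mathbb R^p\to[0,\infty)$ is continuous. There is a nonzero polynomial of degree at most $s$, with zero set $Z_i$, such that $\varrho_i$ agrees with a polynomial of degree at most $s$ on each connected component of $\mathbb R^p\setminus Z_i$. These polynomials and components are given explicitly.*

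We call $Z_i$ the *seam* of $\varrho_i$. The losses are *piecewise affine* if every seam is a union of at most $s$ hyperplanes and the polynomials on the components are affine.

**Example 1** For basis functions $\phi_1,\dots,\phi_p$, let

$$\varrho_i(\theta)=\varrho\Big(y_i-\sum_{j=1}^p\theta_j\phi_j(t_i)\Big)$$

with a fixed continuous, piecewise polynomial function $\varrho\ge0$. This covers truncated squares, Hampel's three-part function, Tukey's biweight and Huber's function. The truncated absolute value $\min\{|u|,c\}$ gives piecewise affine losses. Arbitrary covariates and nonnegative weights are allowed.

**Example 2** For observations $y_i\in\mathbb R^2$, let $\varrho_i(\theta)=\min\{\|y_i-\theta\|^2,c^2\}$. This is the robust Potts model for planar or complex valued series. The seams are circles.

For a discrete interval $I$, put $d_I^*=\inf_\theta\sum_{i\in I}\varrho_i(\theta)$. Given $\gamma\ge0$, the problem is to

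$$\text{minimise}\quad\gamma(|\mathcal P|-1)+\sum_{I\in\mathcal P}d_I^*\tag{2}$$

over all partitions $\mathcal P$ of $\{1,\dots,n\}$ into intervals.

We use the real random access machine customary for algebraic curves and surfaces. Arithmetic, comparisons, random choices and real roots of polynomials of bounded degree have unit cost. A semialgebraic set has *bounded complexity* if it is described by a bounded number of polynomials of bounded degree.

In fixed dimension, the cylindrical decomposition for $N$ such polynomials takes time $N^{O(1)}$. It allows one to decide emptiness, find components and sample points, and compute infima of polynomials; see S. Basu et al. (2006). For sets of bounded complexity, these operations take constant time.

Our algorithms always return an exact answer. Expectations refer only to their own random choices. Constants may depend on $p$, $s$ and $\varepsilon$.

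**Theorem 1** *Assume Hypothesis 1, and let $p\ge2$ and $\varepsilon>0$. An optimal partition for (2) can be computed in expected time*

*(a) $O(n^{2+\varepsilon})$ if $p=2$;*

*(b) $O(n^{p+\varepsilon})$ if the losses are piecewise affine;*

*(c) $O(n^{p+1+\varepsilon})$ in general.*

*Within the same time one obtains an optimal parameter on each interval of this partition on which $d_I^*$ is attained.*

## 3 The Basic Scheme

With $B(0)=-\gamma$, the optimal values for the first $r$ observations satisfy

$$B(r)=\min_{0\le l<r}\big(B(l)+\gamma+d^*_{[l+1,r]}\big),\tag{3}$$

see Lemma 1 in F. Friedrich et al. (2005). We first reduce (3) to a problem in which the values $B(l)$ on the right are known.

Take $m$ consecutive losses, renumber them $\varrho_1,\dots,\varrho_m$, and set $F_t=\varrho_1+\dots+\varrho_t$ and $F_0=0$. Let $L=\{0,\dots,k\}$ and $R=\{k+1,\dots,m\}$, and let real numbers $c_l$, $l\in L$, be given. The *transfer problem* of size $m$ asks for all values

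$$z_r^*=\min_{l\in L}\big(c_l+d^*_{[l+1,r]}\big),\qquad r\in R,$$

together with minimising indices $l$. The following reduction is standard, cf. M. Künnemann et al. (2017).

**Lemma 1** *If transfer problems can be solved in expected time $O(m^\alpha)$ with $\alpha>1$, then an optimal partition can be found in expected time $O(n^\alpha)$.*

*Proof.* Start with $B(0)=-\gamma$ and tentative values $B(r)=\infty$ for $r\ge1$. To process a range $[a,b]$ with $a<b$, let $k=\lfloor(a+b)/2\rfloor$ and first process $[a,k]$. Then solve the transfer problem from $[a,k]$ to $[k+1,b]$ with $c_l=B(l)+\gamma$, and update the tentative values and predecessors. Finally process $[k+1,b]$. Begin with $[0,n]$.

By induction, all predecessors $l<a$ have been accounted for on entering $[a,b]$, and the values on $[a,b]$ are final on leaving it. The transfer problem involves only $\varrho_{a+1},\dots,\varrho_b$. Hence the time satisfies $T(n)=2T(n/2)+O(n^\alpha)$. The predecessors give the partition. □

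Now fix a transfer problem. For real *thresholds* $z=(z_r)_{r\in R}$, define

$$f_l=c_l-F_l\quad(l\in L),\qquad f_r=F_r-z_r\quad(r\in R),$$

$$G=\min_{l\in L}f_l,\qquad H=\min_{r\in R}f_r.\tag{4}$$

Then $z_r^*=\inf(G+F_r)$, and $G$ does not depend on $z$.

A *search family* is a finite family $\Sigma$ of nonempty subsets of $\mathbb R^p$ such that each $F_r-F_l$, $l\in L$, $r\in R$, has the same infimum on their union as on $\mathbb R^p$. By continuity, any such family with dense union qualifies. The numbers

$$A(r,\sigma)=\inf_\sigma(G+F_r),\qquad r\in R,\ \sigma\in\Sigma,$$

are finite, and $z_r^*=\min_\sigma A(r,\sigma)$.

To *evaluate* $\sigma$ means to compute $A(r,\sigma)$, with a minimising $l$, for all $r$. We call $\sigma$ *critical* for $z$ if $A(r,\sigma)<z_r$ for some $r$. Equivalently,

$$G+H<0\quad\text{somewhere on }\sigma.\tag{5}$$

This sign test does not tell us which thresholds can be lowered, or by how much. Random sampling in the manner of K. L. Clarkson (1995) supplies that information.

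**Procedure** `Transfer`

```
begin
    arrange Σ in uniformly random order σ_1, ..., σ_K;
    z_r ← A(r, σ_1) for all r in R;  j ← 1;
    while j < K do
        determine the members of Σ which are critical for z;
        for each of these σ_i with j < i ≤ 2j do
            evaluate σ_i;
            z_r ← min(z_r, A(r, σ_i)) for all r, recording the best l;
        end
        j ← 2j;
    end
    return z and the recorded indices;
end
```

**Lemma 2** *Let $|\Sigma|=K$. Suppose that one member can be evaluated in time $E$, and that for every $z$ all critical members can be found in expected time $T$. Then `Transfer` solves the transfer problem in expected time $O\big((K+T+mE)\ln(2K)\big)$.*

*Proof.* At the start of each round, $z_r=\min_{i\le j}A(r,\sigma_i)$, because a member which is not critical lowers no threshold. This proves correctness.

For fixed $r$ and $i>j$, the probability that $A(r,\sigma_i)$ is strictly smaller than all of $A(r,\sigma_1),\dots,A(r,\sigma_j)$ is at most $1/(j+1)$, by symmetry. Summing over $r$ and over $j<i\le2j$ shows that a round has at most $m$ evaluations in expectation. □

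It remains to construct search families for which (5) can be tested quickly.

## 4 A Thinning Procedure

Fix the thresholds and an integer constant $g$, to be chosen later. Put $e_t=-1$ for $t\in L$ and $e_t=1$ for $t\in R$. This section applies to every $p\ge1$.

A *state* consists of an open set $\Omega\subset\mathbb R^p$, a sorted list $U\subset\{1,\dots,m\}$ of *active losses*, a sorted list $M\subset L\cup R$ of *candidates*, and polynomials $\pi_t$, $t\in M$, of degree at most $s$. We require:

(S1) If $i\notin U$, then $Z_i$ misses $\Omega$, and $\varrho_i$ agrees with a single polynomial on $\Omega$.

(S2) On $\Omega$, we have $f_t=\pi_t+e_t\sum_{i\in U,\,i\le t}\varrho_i$ for all $t\in M$.

(S3) On $\Omega$, we have $G=\min_{t\in M\cap L}f_t$ and $H=\min_{t\in M\cap R}f_t$.

In the initial state, $\Omega=\mathbb R^p$, both lists are complete, $\pi_l=c_l$ and $\pi_r=-z_r$. The *weight* of a state is

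$$w=|M|+g|U|.$$

The initial weight $w_0$ is $O(m)$.

Cut the list $M$ between $L$ and $R$. Cut it also between consecutive candidates $t<t'$ whenever $U$ contains an index $i$ with $t<i\le t'$. This gives at most $|U|+2$ runs. Divide each run into as few *groups* of at most $g$ candidates as possible. The number $q$ of groups satisfies

$$q\le|M|/g+|U|+2=w/g+2.\tag{6}$$

By (S2), two members of the same group satisfy

$$f_t-f_{t'}=\pi_t-\pi_{t'}\quad\text{on }\Omega.\tag{7}$$

If several members of a group have the same polynomial, we retain one of them. We then identify members with their polynomials. A member is *visible* in an open set $\tau$ if it is minimal in its group on a nonempty open subset of $\tau$.

The next procedure takes a state and a nonempty, connected, open set $\tau$ of bounded complexity.

**Procedure** `Thin`$(\tau)$

```
begin
    Ω' ← Ω ∩ τ;
    U' ← the indices i in U whose seam meets τ;
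    M' ← the candidates which are visible in τ;
    for t in M' do
        π'_t ← π_t + e_t · (sum of the polynomials which represent
                            ϱ_i on τ, over i in U \ U' with i ≤ t);
    end
    return (Ω', U', M', π');
end
```

**Lemma 3** *`Thin` returns a state and takes time $O(w+1)$.*

*Proof.* Since $\tau$ is connected, a loss whose seam misses $\tau$ is a polynomial there. This gives (S1) and (S2).

On a dense subset of $\tau$, the members of a group have distinct values, and the least of them is visible. By continuity, the minimum of the visible members equals the minimum of the group throughout $\tau$. Now (7) gives (S3).

Each seam and each group is examined in constant time, and the sums are accumulated in one pass through the lists. The set $\Omega'$ is stored as a pointer to $\Omega$ together with $\tau$. □

The procedure never inspects $\Omega$. Repeated thinning therefore does not increase the complexity of the objects on which it operates.

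## 5 Two Parameters

We need few sets $\tau$ which cover the plane densely and each of which shortens both lists. We treat the line at the same time, for use in Section 6.

An *arc* is a point, an open vertical segment, or the graph of an analytic function on an open interval. Arcs may be unbounded. A *crossing* is an isolated common point of two arcs which are not points. A *cell* in the plane is a set

$$\{(x,y):x\in J,\ \varphi(x)<y<\psi(x)\},$$

where $J$ is an open interval and $\varphi<\psi$ are continuous functions or $\mp\infty$. Arcs and cells are semialgebraic, with complexity bounded in terms of $s$ alone. A cell on the line is an open interval.

The *diagram* of a group is the set of points which have no neighbourhood on which a single member is minimal. We use the following known facts. In them, $\eta>0$ is arbitrary and the constants do not depend on $g$.

(F1) The lower envelope of $g$ continuous functions on an interval, any two of which agree at a bounded number of points, has $O(g^{1+\eta})$ breakpoints. See M. Sharir and P. K. Agarwal (1995).

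(F2) The diagram of $g$ bivariate polynomials of degree at most $s$ is a disjoint union of $O(g^{2+\eta})$ arcs. Each arc which is not a point has a fixed minimal member on either side. See D. Halperin and M. Sharir (1994).

(F3) The arcs of two such diagrams have $O(g^{2+\eta})$ crossings. This is the overlay theorem of P. K. Agarwal et al. (1996).

(F4) Given $N$ arcs with $X$ crossings, vertical decomposition yields $O(N+X+1)$ disjoint cells which miss the arcs and have dense union. See M. Sharir and P. K. Agarwal (1995).

(F5) Draw at least $Ca\ln a$ members independently and uniformly from a finite list of planar sets of bounded complexity, where $a\ge2$ and $C$ is a suitable constant. With probability at least $7/8$, every cell which misses the sample meets at most the fraction $1/a$ of the list. This is the $\varepsilon$-net theorem of D. Haussler and E. Welzl (1987).

As usual, general position is no restriction in (F2) and (F3); see Section 7.3.1 of M. Sharir and P. K. Agarwal (1995).

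We also note that a seam has $O(g^{1+\eta})$ crossings with a diagram. Indeed, the seam consists of $O(1)$ arcs. Shift one of them by a small generic amount to either side. Each crossing produces a change of the minimal member along at least one of the two copies, and (F1) applies to both.

The next lemma gives a cutting whose size reflects the number of crossings, as in M. de Berg and O. Schwarzkopf (1995).

**Lemma 4** *Let $p\in\{1,2\}$ and $\delta>0$, and let $g$ be sufficiently large. Given $u$ seams and $q\ge1$ groups, one can compute in expected time $O(u+q)$ at most $g^{p+\delta}$ disjoint cells with dense union, such that each cell meets at most $u/g$ seams and has at most $2q$ visible candidates.*

*Proof.* Let $\eta=\delta/4$, and first suppose that $p=2$. Choose an integer $b$ of order $g^{2+\eta}$ which bounds the counts in both (F2) and (F3). List the arcs of all $q$ diagrams, and pad the list with empty sets to length $qb$. Put $\lambda=\lceil g^\eta\rceil$. Draw $\lambda b$ entries of this list and, if $u>0$, draw $\lambda g$ seams, all independently and uniformly. Form the vertical decomposition of the sample.

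We count the expected crossings of the sample in three parts.

- Arcs of one diagram do not cross. Two sampled arcs therefore have at most $q^2b/(qb)^2=1/b$ crossings in expectation. All pairs together contribute at most $\lambda^2b$.
- A sampled arc has $O(g^{1+\eta}/b)$ expected crossings with a given seam. These pairs contribute $O(\lambda^2g^{2+\eta})$.
- Pairs of sampled seams contribute $O(\lambda^2g^2)$.

By (F4), the expected number of cells is $O(g^{2+3\eta})$. For large $g$, Markov's inequality bounds their number by $g^{2+\delta}$ with probability at least $3/4$.

For large $g$, (F5) applies to the arcs with $a=b$ and to the seams with $a=g$. Hence, with probability at least $3/4$, every cell meets at most $q$ arcs of the list and at most $u/g$ seams. Both events hold with probability at least $1/2$. Since $g$ is constant, they can be checked in time $O(u+q)$. We repeat until they hold.

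Suppose that $v$ members of a group are visible in a cell $\tau$. Join two of them if they are minimal on the two sides of an arc which meets $\tau$. The resulting graph is connected, because $\tau$ stays connected when finitely many points are removed. So at least $v-1$ arcs of this diagram meet $\tau$. Summation over the groups gives at most $q+q$ visible candidates.

For $p=1$, the seams consist of at most $su$ points and the diagrams of $O(qg^{1+\eta})$ points, counted with multiplicity. Cut the line at every $(\lfloor u/g\rfloor+1)$-th seam point and at every $(q+1)$-th diagram point. These $O(g^{1+\eta})$ cuts are found by linear time selection. Each open interval contains at most $u/g$ seam points and at most $q$ diagram points, which gives the assertion. □

We can now describe the envelopes in (4). Each $f_t$ may have order $m^p$ pieces, and yet their minimum has hardly more.

**Theorem 2** *Assume Hypothesis 1, and let $p\in\{1,2\}$ and $\varepsilon>0$. In expected time $O(m^{p+\varepsilon})$ one can compute $O(m^{p+\varepsilon})$ disjoint cells with dense union, none of which meets a seam. With each cell one obtains indices $l\in L$ and $r\in R$ such that $G=f_l$ and $H=f_r$ on the cell, and the polynomials which represent these two functions there.*

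*Proof.* Start from the initial state. Whenever a state has weight $w\ge g$, apply Lemma 4 to its active seams and its groups. Call `Thin` for every cell, and continue recursively. By (6), each new state has weight

$$w'\le2q+g\cdot\frac{|U|}{g}\le\frac{2w}{g}+4+\frac wg\le\frac{7w}{g}.\tag{8}$$

Take $g>7$. The recursion ends after at most $h$ levels, where $h$ is the least integer with $w_0(7/g)^h<g$. Level $i$ has at most $g^{(p+\delta)i}$ states, each of weight at most $w_0(7/g)^i$. The product of these bounds increases geometrically in $i$. By Lemmas 3 and 4, the number of states and the expected time are therefore

$$O(m^\beta),\qquad\beta=(p+\delta)\frac{\ln g}{\ln(g/7)}.$$

Choose $\delta$ small and then $g$ large, so that $\beta<p+\varepsilon$.

The sets $\Omega$ of the final states are disjoint and have dense union. A final state has $w<g$. Hence $U$ is empty, there are fewer than $g$ candidates, and $f_t=\pi_t$ on $\Omega$.

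The set $\Omega$ is described by $O(\ln m)$ polynomials of bounded degree. Form the cylindrical decomposition for these polynomials and the differences $\pi_t-\pi_{t'}$, and keep the open cells contained in $\Omega$. By (S1) and (S3), they have the required properties. This last step multiplies time and size by a fixed power of $\ln m$. □

The cells depend on the thresholds, whereas Lemma 2 needs a fixed search family. So we must compare two subdivisions, without constructing their possibly much larger common refinement. We use the hereditary segment tree of B. Chazelle et al. (1994).

**Lemma 5** *Let $N$ planar cells be coloured red and blue, so that cells of the same colour are disjoint. The red cells which meet a blue cell can be found in time $O(N\ln^2N)$.*

*Proof.* Build a segment tree on the projections of the cells to the first axis. Each node represents an open vertical strip. A cell is *long* at the $O(\ln N)$ nodes which canonically represent its projection. It is *listed* at these nodes and at their ancestors, again $O(\ln N)$ nodes in all.

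Since cells are open, two cells which meet do so within the strip of some leaf. Each is long at one node on the path to that leaf. At the higher of these two nodes, one cell is long and the other is listed.

At a fixed node, clip all listed cells to the strip. The long cells of one colour are totally ordered from bottom to top. A clipped cell is connected. So it meets a given long cell, or lies wholly above it, or lies wholly below it. Binary search thus finds a long cell of the opposite colour which it meets, if there is one.

Perform one search for each listed red cell. Next store the long red cells in a balanced tree. For each listed blue cell, search repeatedly, reporting and deleting the red cell found, until a search fails. The number of searches at the node is linear in the number of listed cells, and each costs $O(\ln N)$. □

*Proof of the bound in Theorem 1(a).* Apply Theorem 2 with $z=0$, and let $\Sigma$ consist of its cells. This is a search family with $K=O(m^{2+\varepsilon})$.

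On a cell $\sigma\in\Sigma$, the function $G=f_l$ is a known polynomial. Every loss is a polynomial on $\sigma$ as well, and is identified from one sample point. Forming the partial sums and taking their infima with $G$ added evaluates $\sigma$ in time $E=O(m)$.

Given thresholds $z$, apply Theorem 2 again. On each new cell, $G+H$ is a polynomial. Up to a nowhere dense set, the part where it is negative splits into $O(1)$ cells. Colour these blue and the members of $\Sigma$ red. The blue cells are dense in the open set $\{G+H<0\}$. By (5), a red cell is therefore critical exactly if it meets a blue one. Lemma 5 gives $T=O(m^{2+\varepsilon}\ln^2m)$.

Lemmas 2 and 1 complete the proof, since $\varepsilon$ was arbitrary. □

## 6 More Parameters

For piecewise affine losses, the search can be confined to lines.

*Proof of the bound in Theorem 1(b).* Consider the $O(m)$ hyperplanes in the seams, together with the $p$ coordinate hyperplanes. They divide $\mathbb R^p$ into closed polyhedra, none of which contains a line. On each of them, $F_r-F_l$ is affine and nonnegative, and hence attains its minimum at a vertex. Every vertex lies on a line which is the intersection of $p-1$ of the hyperplanes. There are $O(m^{p-1})$ such lines.

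Restricted to one of these lines, each loss is continuous and piecewise affine with at most $s$ breakpoints. By continuity, this also holds if the line lies in the seam. Apply Theorem 2 in dimension one on every line, with $z=0$. The resulting intervals form a search family with $K=O(m^{p+\varepsilon})$ and $E=O(m)$.

Given thresholds, apply Theorem 2 again on every line and extract the intervals on which $G+H<0$. Sorting these and merging them with the members of $\Sigma$ on the same line identifies the critical members. Thus $T=O(m^{p+\varepsilon}\ln m)$. Since $mE=O(m^2)$ and $p\ge2$, Lemmas 2 and 1 give the assertion. □

For general losses we have no analogue of Lemma 4. We use a subdivision adapted to the seams alone, and control the candidates in mean square. Two more known facts are needed. Their constants depend only on $p$ and $s$.

(F6) For $u$ seams and any constant $D$, there is a nonzero polynomial of degree at most $D$ such that the complement of its zero set has $O(D^p)$ connected components, each meeting $O(u/D)$ seams; see L. Guth (2015). It can be computed in expected time $O(u)$, with a factor depending on $D$; see P. K. Agarwal et al. (2021).

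(F7) The zero set of any nonzero polynomial of degree at most $s$ meets $O(D^{p-1})$ of these components; see S. Barone and S. Basu (2012).

*Proof of the bound in Theorem 1(c).* Put $D=g^2$. Below, $C$ denotes a sufficiently large constant which does not depend on $g$.

Apply (F6) to all seams. For each component, apply it again to the seams which meet that component, and continue until no seams are left. This gives a tree with at most $(CD^p)^i$ nodes on level $i$. Its depth is at most the least $h$ with $m(C/D)^h<1$. Given $\eta>0$, a large enough $g$ ensures

$$C^h=O(m^\eta),\qquad D^h=O(m^{1+\eta}).\tag{9}$$

For each leaf, intersect the components along its path. Let $\Sigma$ consist of the nonempty intersections. Their union is dense, and $K=O(m^{p+\varepsilon})$ for small $\eta$. Each is described by $O(\ln m)$ polynomials of bounded degree, and every loss is a single polynomial on it. Trying all pairs $(l,r)$ evaluates a member in time $E=m^2(\ln m)^{O(1)}$.

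Given thresholds, pass the initial state down this fixed tree by means of `Thin`. Consider a state of weight $w$ with $q$ groups, and let $\tau$ run through the components at its node. Let $v_j(\tau)$ be the number of members of group $j$ which are visible in $\tau$.

The difference of two visible members takes both signs on the connected set $\tau$, and so has a zero there. By (F7),

$$\sum_\tau v_j(\tau)\big(v_j(\tau)-1\big)=O(g^2D^{p-1})=O(D^p).$$

Since $v^2\le1+2v(v-1)$, also $\sum_\tau v_j(\tau)^2=O(D^p)$. Let $M_\tau$, $U_\tau$ and $w_\tau$ belong to the state returned for $\tau$. The Cauchy–Schwarz inequality gives

$$\sum_\tau|M_\tau|^2\le q\sum_{j=1}^q\sum_\tau v_j(\tau)^2=O(q^2D^p).$$

Moreover, $g|U_\tau|=O(w/D)$. All these constants are independent of $g$. With (6) and $g^2=D$, we obtain

$$\sum_\tau w_\tau^2\le C\big(D^{p-1}w^2+D^p\big).$$

Let $S_i$ be the sum of the squared weights on level $i$. Then $S_{i+1}\le CD^{p-1}S_i+(CD^p)^{i+1}$, and induction yields

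$$S_i\le(CD^{p-1})^iw_0^2+i(CD^p)^i.$$

By (9), $\sum_{i\le h}S_i=O(m^{p+1+\varepsilon})$ if $\eta$ is small enough.

At a leaf, $U$ is empty. By (S2) and (S3), condition (5) holds exactly if $\pi_l+\pi_r$ is negative somewhere on $\Omega$ for some remaining candidates $l\in L$ and $r\in R$. This is decided in time $w^2(\ln m)^{O(1)}$. Together with Lemma 3, this gives $T=m^{p+1+\varepsilon}(\ln m)^{O(1)}$. Finally, $mE=m^3(\ln m)^{O(1)}$ and $p+1\ge3$, so Lemmas 2 and 1 apply. □

It remains to find the parameters, in all three cases. For an interval $I$ of the optimal partition, build the tree of the last proof for the losses in $I$. Along each path, add up the losses as they become polynomial. Then minimise the sum over the closure of each member of $\Sigma$. These finitely many closures cover $\mathbb R^p$, and the losses are continuous. So we find a minimiser whenever one exists. The expected time is $O(\sum_I|I|^{p+\varepsilon})=O(n^{p+\varepsilon})$. This completes the proof of Theorem 1.

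## 7 Consequences and Limits

The minimum of (2) is a concave, piecewise affine function of $\gamma$. Let $\nu\le n$ be its number of pieces.

**Corollary 1** *Under Hypothesis 1 with $p=2$, optimal partitions for all $\gamma\ge0$ can be computed in expected time $O(\nu\,n^{2+\varepsilon})$.*

*Proof.* By Theorem 3 in F. Friedrich et al. (2005), their shooting algorithm finds all pieces with $O(\nu)$ calls to a routine which returns the slope and intercept of an optimal line at a given $\gamma$. Theorem 1 provides the slope $|\mathcal P|-1$ and the intercept $B(n)-\gamma(|\mathcal P|-1)$. The call at $\gamma=\infty$ is a single fit. □

Up to the factor $n^\varepsilon$, both time bounds proved there for least squares thus hold for every loss of Hypothesis 1 in two parameters.

**Remark 1** Functional pruning works with the optimal cost of the first $t$ observations as a function of the last parameter, namely

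$$\theta\longmapsto\min_{l<t}\big(B(l)+\gamma+F_t(\theta)-F_l(\theta)\big).$$

This is $G+H$ for $c_l=B(l)+\gamma$, $R=\{t\}$ and $z_t=0$. For $p=2$, Theorem 2 shows that it has $O(t^{2+\varepsilon})$ polynomial pieces.

The exponents in Theorem 1(a) and (b) meet a classical barrier, which is present already in a single fit. The reduction is of a familiar kind.

**Proposition 1** *Let $x_i\in\mathbb Z^p$ and $y_i\in\mathbb Z$, $1\le i\le n$, have entries of modulus at most $W\ge1$, where $n>p$. Put*

$$c=\frac1{(p+1)!\,W^p},\qquad\varrho_i(\theta)=\min\{|y_i-\langle x_i,\theta\rangle|,c\}^a,\qquad\gamma=n,$$

*with $a=1$ or $a=2$. The minimum of (2) is at most $(n-p-1)c^a$ if and only if some $p+1$ of the equations $y_i=\langle x_i,\theta\rangle$ have a common solution.*

*Proof.* Since $\gamma>nc^a$, the optimal partition has one interval. A common solution of $p+1$ equations gives the stated bound.

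Suppose that every system of $p+1$ equations is inconsistent, and take one such system. The linear relations among its vectors $x_i$ are spanned by integer relations with coefficients of modulus at most $p!\,W^p$, by Cramer's rule. One of these relations gives a nonzero integer when applied to the $y_i$. It gives the same integer when applied to the residuals of any $\theta$. So one of these $p+1$ residuals has modulus at least $c$. Every $\theta$ therefore has at most $p$ residuals of modulus below $c$, and its loss is at least $(n-p)c^a$. □

For $x_i=(1,t_i)$ with distinct $t_i$, the condition says that three data points are collinear. Hence minimising (1) in time $O(n^{2-\delta})$ would decide this question in the same time. The question is 3SUM-hard, see A. Gajentaan and M. H. Overmars (1995). For real points it requires $\Omega(n^2)$ orientation tests, see J. Erickson and R. Seidel (1995). For general $p$, Proposition 1 gives a form of the affine degeneracy problem. We do not claim an unconditional lower bound on the real random access machine.

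**Remark 2** For $p\ge3$ and losses which are not piecewise affine, we do not reach the exponent $p$. The obstacle is that the analogue of Lemma 4 is missing: in Section 6, the seams decrease by a factor of order $D$ per level, but the candidates only by $\sqrt D$. Furthermore, the constants in our bounds are large, and the algorithms have not been implemented.
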